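# Delays Can Stabilize and Accelerate Stochastic Approximation: Sharp Step-Size Thresholds under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for stochastic approximation (SA) with delayed updates get worse as the delay grows. We ask whether, under Markovian sampling, a delay can instead help, and we show that it can. Consider a $\mu$-strongly monotone, $L$-Lipschitz operator with expected cocoercivity constant $\ell$, and arbitrary delays in $[\tau_{min},\tau_{max}]$. We prove that the reciprocal of the worst-case stability threshold for the step size is, up to universal constants,
$$\ell\,(1+\tau_{max})+L\sqrt{\ell/\mu}\;\tau_{mix}\,2^{-\tau_{min}/\tau_{mix}}.$$
The largest delay hurts linearly, while the smallest delay helps exponentially. When $\ell=L$, as in TD learning, and $\kappa=L/\mu$, the best delay reduces the worst-case convergence time from $\Theta(\kappa^{3/2}\tau_{mix})$ to $\Theta(\kappa\,\tau_{mix}\log\kappa)$. The previous bound for delayed SA is quadratic in $\kappa$. Neither decaying step sizes nor mini-batches reproduce this gain, and a constant delay, unlike sample dropping, does not inflate the variance. For finitely dependent observations we find the threshold exactly. We also give an on-policy problem on which TD(0) diverges, but converges once its updates are delayed by two steps.

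## 1 INTRODUCTION

Stochastic approximation (SA) finds the root of an operator from noisy evaluations. In reinforcement learning these evaluations come from a Markov chain, and in asynchronous implementations they arrive late. Adibi et al. (2024) gave the first finite-time analysis covering both features. They allow step sizes of order $\mu/(L^2\max\{\tau_{max},\tau_{mix}\})$, and conclude that delays shorter than the mixing time do no harm.

Their update rule has a property that this bound does not reflect. When every update is delayed by $\tau$ steps, the iterate $\theta_s$ depends only on observations up to time $s-\tau-1$. It is therefore nearly independent of the observation $o_s$ at which it is evaluated. Dependence between these two is the main difficulty of Markovian sampling, so a delay weakens one source of instability while creating another. *Can the net effect be favorable, and what is the best delay?* We answer both questions with matching upper and lower bounds.

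### 1.1 Related Works

• *Delays in Optimization and SA.* Under i.i.d. sampling, a delay slows the transient of SGD by a linear factor (Arjevani et al., 2020; Stich and Karimireddy, 2020). Peng et al. (2016) obtained the sufficient step-size factor $1/(2\tau+1)$ for delayed nonexpansive iterations. The Markovian theory of Adibi et al. (2024) was extended to several agents by Dal Fabbro et al. (2024a,b). In all these bounds the delay is a cost.

• *SA under Markovian Sampling.* Standard analyses of the unprojected, constant-step recursion give a convergence time of order $\kappa^2\tau_{mix}$ (Srikant and Ying, 2019; Chen et al., 2022; Mitra, 2025). Recent TD analyses obtain other trade-offs with decaying steps (Li et al., 2026; Lee and Orabona, 2026). For i.i.d. data, expected cocoercivity gives time $\ell/\mu$ (Loizou et al., 2021). Fast rates on Markovian data have been obtained by dropping samples (Nagaraj et al., 2020; Kotsalis et al., 2022; Samsonov et al., 2024), by randomized multilevel batches (Beznosikov et al., 2023), and by variance reduction (Li et al., 2023).

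• *Delay as Decorrelation.* That a delay weakens dependence is a known idea. Even (2023) and Abélès et al. (2024) use delays as analytical devices for dependent data. Pesce et al. (2013) show that feedback delay suppresses noise-induced drift in physical systems. We are not aware of an earlier step-size threshold for SA that improves with the delay.

### 1.2 Contributions

1. **Exact Threshold under Finite Dependence.** If observations more than $q$ steps apart are independent, the step-size threshold valid for all $\mu$ is exactly $2/(\ell(2\tau+1))$ when $\tau\ge q$. It is zero when $\tau<q$ (Theorem 1).

2. **Sharp Threshold for Time-Varying Delays.** For general chains, the mixing time is replaced by the tail of the mixing coefficients beyond $\tau_{min}$ (Theorem 2). A single instance matches the bound for all delays (Theorem 3).

3. **Proof Technique.** Adibi et al. (2024) show by induction that the iterates stay bounded. We use induction to show that the mean-square size of the update varies slowly on a multiplicative scale.

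4. **Delay by Design.** A delay of a logarithmic number of mixing times gives a fast transient and a noise ball set by the autocovariances of the noise (Theorem 4). Decaying step sizes and mini-batches are polynomially slower in the worst case (Proposition 2).

*Scope.* Stability is understood in mean square. Delays do not depend on the observations. The lower bounds concern the stated recursions and not all algorithms.

## 2 PROBLEM FORMULATION

### 2.1 SA with Delayed Updates

Let $\{o_t\}$ be a Markov chain with kernel $P$ and stationary law $\pi$. We seek a root $\theta^*\in\mathbb R^m$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}\,g(\theta,o)$. From a deterministic $\theta_0$, we run
$$
\theta_{t+1}=\begin{cases}\theta_t+\alpha\, g(\theta_{t-\tau_t},o_{t-\tau_t}) & \text{if }\tau_t\le t,\\ \theta_t&\text{otherwise.}\end{cases}\tag{1}
$$
Write $r_t=\|\theta_t-\theta^*\|$ and $\sigma=\max_o\|g(\theta^*,o)\|$.

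The recursion is *stable* if $\mathbb E r_T^2\le C\big((1-\eta)^Tr_0^2+\sigma^2\big)$ for some $C$ and $\eta\in(0,1)$ and all $T,\theta_0$. It *diverges* if $\sup_T\mathbb E r_T^2=\infty$ for some $\theta_0$.

### 2.2 Assumptions and Definitions

**Assumption 1.** The chain is finite, irreducible and aperiodic.

**Assumption 2.** $\bar g(\theta^*)=0$, and there is $\mu>0$ with $D(\theta):=\langle\theta^*-\theta,\bar g(\theta)\rangle\ge\mu\|\theta-\theta^*\|^2$ for all $\theta$.

**Assumption 3.** Each map $g(\cdot,o)$ is $L$-Lipschitz.

**Assumption 4.** The delays are deterministic integers with $0\le\tau_{min}\le\tau_t\le\tau_{max}$.

Random delays that are independent of the chain are covered by conditioning.

**Definition 1.** We denote by $\ell$ any constant in $[L,L^2/\mu]$ such that
$$
\mathbb E_\pi\|g(\theta,o)-g(\theta^*,o)\|^2\le \ell D(\theta)\quad\text{for all }\theta.\tag{2}
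$$
We set $\kappa=L/\mu$ and $K=L/\sqrt{\ell\mu}\in[1,\sqrt\kappa]$.

Inequality (2) is the expected cocoercivity of Loizou et al. (2021). It is not an extra assumption, since $\ell=L^2/\mu$ always works.

**Definition 2.** Let $d(k)=\max_{o,o'}\|P^k(o,\cdot)-P^k(o',\cdot)\|_{TV}$, and let $\tau_{mix}\ge1$ be an integer with $d(\tau_{mix})\le1/2$. The *residual mixing time* is
$$\Lambda(\tau)=\sum_{k>\tau}d(k).$$

The sequence $d$ is non-increasing, satisfies $d(j+k)\le d(j)d(k)$, and bounds $\|P^k(o,\cdot)-\pi\|_{TV}$ (Levin and Peres, 2017, Section 4.4). Hence $d(k)\le 2\cdot2^{-k/\tau_{mix}}$, and
$$
\Lambda(\tau)\le3\,\tau_{mix}\,2^{-\tau/\tau_{mix}}.\tag{3}
$$

### 2.3 Exemplar Applications

**TD learning.** Here $o_t=(S_t,S_{t+1})$ and
$$g(\theta,o_t)=\big(\mathrm{rew}(o_t)+\gamma\phi(S_{t+1})^\top\theta-\phi(S_t)^\top\theta\big)\phi(S_t),\qquad\|\phi\|\le1.$$
Let $\Delta=\phi(S_t)^\top(\theta-\theta^*)$ and $\Delta'=\phi(S_{t+1})^\top(\theta-\theta^*)$. Under $\pi$, we have $D(\theta)=\mathbb E[\Delta(\Delta-\gamma\Delta')]$. The left side of (2) is at most
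$$\mathbb E(\Delta-\gamma\Delta')^2=2D(\theta)-(1-\gamma^2)\mathbb E\Delta^2.$$
So we may take $L=\ell=2$ and $\mu=(1-\gamma)\lambda_{\min}(\mathbb E_\pi\phi\phi^\top)$.

**SGD with Markovian noise.** If each loss is convex and $L$-smooth and their mean is $\mu$-strongly convex, cocoercivity of gradients gives $\ell=L$.

## 3 WARM UP: FINITELY DEPENDENT OBSERVATIONS

Call the chain *$q$-dependent* if it is stationary and $d(q+1)=0$. A delay of $q$ then makes $\theta_s$ and $o_s$ exactly independent.

**Theorem 1.** *Fix $\ell>0$ and integers $q,\tau\ge0$. Run (1) with constant delay $\tau$ on the class of all $q$-dependent problems that satisfy Assumptions 1–3 and Definition 1 with this $\ell$, for some $\mu$ and $L$.*

*(i) Let $\tau\ge q$. If $\alpha<\frac{2}{\ell(2\tau+1)}$, every problem in the class is stable. If $\alpha>\frac{2}{\ell(2\tau+1)}$, some problem in the class diverges.*

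*(ii) Let $\tau<q$. For every $\alpha>0$, some problem in the class diverges.*

**Main Takeaways:** With i.i.d. data and no delay, every $\alpha<2/\ell$ is stable, however small $\mu$ is. One step of dependence destroys this guarantee, and one step of delay restores it up to a factor of three. For linear SA, this gives a transfer principle that needs no monotonicity assumption.

**Corollary 1.** *Let $g(\theta,o)=c(o)-A(o)\theta$. Suppose that $\theta_{t+1}=(I-\alpha_{iid}A(o_t))\theta_t$, with $o_t$ i.i.d. from $\pi$, tends to zero in mean square from every starting point. Then (1) is stable on every $q$-dependent chain with marginal $\pi$, for each constant delay $\tau\ge q$ and each $0<\alpha<\alpha_{iid}/(2\tau+1)$.*

Stabilization by delay also occurs in ordinary TD learning.

**Proposition 1.** *For every $\alpha\in(0,1/5)$, there is an on-policy problem with four states and two features on which TD(0) with step size $\alpha$ diverges. With the same step size and a delay of two, it is stable.*

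*Comments on the Analysis.* The sufficient condition in Theorem 1 follows from an energy estimate of the kind used by Peng et al. (2016). The estimate needs only the joint law of each pair $(\theta_s,o_s)$, so it tolerates dependence between consecutive updates. The proofs are in Appendix A.1.

## 4 STOCHASTIC APPROXIMATION WITH TIME-VARYING DELAYS

For a general chain, define the *effective delay*
$$
\tau_e=1+\tau_{max}+K\Lambda(\tau_{min}).
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\alpha\le1/(300\,\ell\,\tau_e)$. For every initial law of the chain and every $T\ge0$,*
$$
\mathbb E r_T^2\le2e^{-\alpha\mu T}r_0^2+300\,\frac{\alpha\,\tau_e\,\sigma^2}{\mu}.
$$

**Theorem 3.** *Let $16\mu\le L\le\ell\le L^2/\mu$ and $\tau_{mix}\ge1$. There is a linear problem in $\mathbb R^4$ with these constants and $\sigma=0$, and a starting point with $r_0^2=2$, with the following properties. Its chain is stationary, has two states, and satisfies $\Lambda(\tau)\ge\tau_{mix}2^{-\tau/\tau_{mix}}$ for all $\tau$. Moreover:*

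*(i) For all $\tau_{min}\le\tau_{max}$ and every $\alpha>12/(\ell\tau_e)$, recursion (1) diverges for one of the two constant delays $\tau_{min}$ and $\tau_{max}$.*

*(ii) For every constant delay $\tau=\tau_{min}=\tau_{max}$ and every $\alpha>0$,*
$$\limsup_{T\to\infty}\,(\mathbb E r_T^2)^{1/T}\ge\exp\!\Big(-\frac{66\,\mu}{\ell\,\tau_e}\Big).$$

**Main Takeaways:** Together with (3), these theorems give the threshold stated in the abstract whenever $\kappa\ge16$.

They also determine the rate. For $\sigma=0$, define the *convergence time* as the infimum of all $t$ such that some step size gives $\mathbb E r_T^2=O(e^{-T/t})$, where $T$ counts observations. For a constant delay $\tau$, its worst-case value is
$$
\Theta\Big(\frac\ell\mu\big(1+\tau+K\tau_{mix}2^{-\tau/\tau_{mix}}\big)\Big).
$$

*The Effect of Delays.* For large $K$, this expression falls exponentially in $\tau$, reaches its minimum near $\tau=\tau_{mix}\log_2K$, and then grows linearly. It returns to its undelayed value only at $\tau\asymp K\tau_{mix}$.

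*Comparison with the Earlier Bound.* The default choice $\ell=L^2/\mu$ gives $K=1$ and $\tau_e\le1+\tau_{max}+3\tau_{mix}$. This recovers the rate in Theorem 2 of Adibi et al. (2024), without the logarithm contained in their accuracy-dependent mixing time. In that case a delay can gain only a constant factor. The gain becomes unbounded as $K$ grows.

**Table 1.** Worst-case convergence time when $\ell=L$.

| Scheme | Convergence time |
|---|---|
| Delay $\tau$, bound of Adibi et al. (2024) | $\tilde O(\kappa^2\max\{\tau,\tau_{mix}\})$ |
| Delay $\tau$, Theorems 2 and 3 | $\Theta\big(\kappa(1+\tau)+\kappa^{3/2}\tau_{mix}2^{-\tau/\tau_{mix}}\big)$ |
| No delay | $\Theta(\kappa^{3/2}\tau_{mix})$ |
| No delay, best mini-batch size (Proposition 2) | $\Omega(\kappa^{5/4}\tau_{mix})$ |
| Best delay | $\Theta(\kappa\,\tau_{mix}\log\kappa)$ |

### 4.1 Overview of Our Proof Technique

From now on, translate so that $\theta^*=0$. Put $G_s=g(\theta_s,o_s)$ for $s\ge0$ and $G_s=0$ for $s<0$. When $s=t-\tau_t\ge0$,
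$$
r_{t+1}^2=r_t^2+2\alpha\langle\theta_s,G_s\rangle+2\alpha\langle\theta_t-\theta_s,G_s\rangle+\alpha^2\|G_s\|^2.\tag{4}
$$

• **Challenge 1: Using the Smallest Delay.** Conditioning one mixing time into the past treats all recent increments as fully correlated with $o_s$. We treat each increment separately, as in the Poisson-equation method (Benveniste et al., 1990). The increment $\theta_{j+1}-\theta_j$ is known at time $j-\tau_{min}$, so it receives the weight $d(\tau_{min}+s-j)$.

• **Challenge 2: Measuring the Updates.** The bound $\|G_s\|\le Lr_s+\sigma$ loses a factor $K$. We would like to use (2) instead, but (2) is an average under $\pi$. Transferring it to the trajectory already requires control of the earlier updates.

• **Challenge 3: Time-Varying Delays.** An observation may be used many times or never, so the errors cannot be summed over $s$ with equal weights.

One induction resolves the last two challenges. It shows that all updates are controlled by a slowly varying scale $M_t$.

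### 4.2 Auxiliary Lemmas

Assume the hypotheses of Theorem 2. Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, $\Lambda=\Lambda(\tau_{min})$ and $u_t=\|G_{t-\tau_t}\|_2$. Let $R=0$ if the chain is stationary, and $R=Lr_0+\sigma$ otherwise. Define the nonnegative quantities $N$ and $M_t$ by
$$
N(\theta)^2=\mathbb E_\pi\|g(\theta,o)\|^2+\ell\mu\|\theta\|^2+\sigma^2,\qquad M_t^2=\mathbb E N(\theta_t)^2+R^2e^{-2\alpha Lt}.
$$

**Lemma 1.** *We have $\sum_{k\ge1}d(\tau_{min}+k)e^{8\alpha Lk}\le2\Lambda$. Also, $d(k)e^{8\alpha Lk}\le4/3$ for all $k\ge0$.*

**Lemma 2.** *Suppose $u_j\le2M_j$ for all $j<t$.*

*(i) $M_i\le e^{4\alpha L|i-j|}M_j$ for all $0\le i,j\le t$.*

*(ii) Let $h$ be a real function with*
$$|h(\theta,o)-h(\theta',o)|\le\|\theta-\theta'\|\,\big(L\|\theta\|+L\|\theta'\|+2\sigma\big),\tag{5}$$
*and let $\tilde h(\theta,o)=h(\theta,o)-\mathbb E_\pi h(\theta,\cdot)$. For $0\le s\le t$,*
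$$|\mathbb E\tilde h(\theta_s,o_s)|\le24\,\alpha K\Lambda M_s^2+|\mathbb E\tilde h(\theta_0,o_s)|.$$

**Lemma 3.** *For all $t$, $u_t\le2M_t$. If $\tau_t\le t$, then also $u_t^2\le2M_{t-\tau_t}^2$.*

Lemma 3 makes Lemma 2 unconditional. Substituting into (4) then gives a one-step contraction (Appendix A.2).

## 5 DELAY BY DESIGN

A delay can be introduced deliberately, by holding each update direction in a queue for $\tau$ steps. The noise term in Theorem 2 grows with $\tau_{max}$, which might suggest a cost in variance. For a constant delay there is none. Let $\xi_t=g(\theta^*,o_t)$ and, under stationarity, define
$$v=\mathbb E\|\xi_0\|^2+2\sum_{k\ge1}|\mathbb E\langle\xi_0,\xi_k\rangle|.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, the chain is stationary, the delay is a constant $\tau$, and $\alpha\le1/(300\,\ell\,\tau_e)$. For all $T\ge0$,*
$$
\mathbb E r_T^2\le2e^{-\alpha\mu T}r_0^2+\frac\alpha\mu\big(5v+150K\Lambda(\tau)\sigma^2\big).
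$$
*In particular, take $\tau=\lceil\tau_{mix}\log_2(2K(1+\tau_{mix}\sigma^2/v))\rceil$, with $0/0=0$. For $0<\varepsilon\le r_0^2$, a suitable $\alpha$ gives $\mathbb E r_T^2\le\varepsilon$ after*
$$
T=O\Big(\Big(\frac{\ell\tau}{\mu}+\frac{v}{\mu^2\varepsilon}\Big)\log\frac{4r_0^2}{\varepsilon}\Big)
$$
*observations.*

Two more familiar remedies do not achieve this transient.

**Proposition 2.** *Consider the problem of Theorem 3 with $\ell=L$ and no delay.*

*(i) For every deterministic non-increasing sequence of step sizes in $[0,2/L]$ and every $T$,*
$$\mathbb E r_T^2\ge\tfrac14\exp\!\big(-18\,T/(\kappa^{3/2}\tau_{mix})\big).$$

*(ii) For any $B\ge1$ and $\alpha>0$, consider the mini-batch recursion $\vartheta_{k+1}=\vartheta_k+\alpha\sum_{i=kB}^{kB+B-1}g(\vartheta_k,o_i)$ with $\vartheta_0=\theta_0$. Either it diverges, or for all $k$,*
$$\mathbb E\|\vartheta_k-\theta^*\|^2\ge\exp\!\big(-18\,kB/(\kappa^{5/4}\tau_{mix})\big).$$

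**Discussion and Insights.** Keeping only one observation in $\tau$ also separates iterates from observations. However, it leaves $T/\tau$ samples, so its statistical term is of order $\tau\,\mathbb E\|\xi_0\|^2/(\mu^2\varepsilon)$. A delay achieves the same separation and uses every sample.

For example, in TD learning with a value function in the span of the features, the $\xi_t$ are martingale differences, so $v=\mathbb E\|\xi_0\|^2$. The last iterate of unprojected delayed TD(0) then needs $\tilde O\big(\tau_{mix}/\mu+v/(\mu^2\varepsilon)\big)$ observations. The mixing time does not multiply the statistical term.

Mini-batches use every sample too, but the end of one batch remains correlated with the start of the next. This is the source of the exponent $5/4$.

## 6 CONCLUSIONS AND FUTURE WORK

Under Markovian sampling, the stability of delayed SA depends on both ends of the range of delays. We determined this dependence up to constants, and found that the best delay is positive when $K$ is large. Three questions remain open.

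1. Can the delay be tuned online, without knowing $\tau_{mix}$?
2. Do the same thresholds govern high-probability bounds and almost sure stability?
3. Does the benefit persist when the transition kernel depends on the iterate?

# SUPPLEMENTARY MATERIALS

## A Proofs of the Theorems

### Preliminaries

Throughout, $\theta^*=0$, $V_t=\mathbb E r_t^2$ and $D_t=\mathbb E D(\theta_t)\ge\mu V_t$. Let $\mathcal F_t$ be generated by $o_0,\dots,o_t$. For a real function $f$,
$$
|\mathbb E[f(o_{t+k})\mid\mathcal F_t]-\mathbb E_\pi f|\le d(k)\,(\max f-\min f).\tag{6}
$$
By induction in (1), both $\theta_j$ and $\theta_{j+1}$ are $\mathcal F_{j-\tau_{min}}$-measurable for $j\ge\tau_{min}$. Both equal $\theta_0$ for $j<\tau_{min}$.

For a constant delay $\tau$, put $p_s=V_{s+\tau}$, so that $p_0=r_0^2$. Since $\theta_{s+\tau}-\theta_s=\alpha\sum_{j=s-\tau}^{s-1}G_j$, identity (4) becomes
$$
p_{s+1}=p_s+2\alpha\mathbb E\langle\theta_s,G_s\rangle+\alpha^2Q_s,\qquad Q_s=\mathbb E\|G_s\|^2+2\sum_{j=s-\tau}^{s-1}\mathbb E\langle G_j,G_s\rangle.\tag{7}
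$$

The lower bounds use closed recursions for first moments, as in Markov jump linear systems (Hu and Syed, 2019), together with an elementary fact.

**Pole test.** Let $X_t$ be the mean of a real or complex coordinate of $\theta_t$, and let $\hat X(z)=\sum_tX_tz^t$. Suppose $\chi\hat X=\mathcal B$ as power series, where $\chi$ and $\mathcal B$ are analytic on a disc centered at $0$ containing $z_0$. If $\chi(z_0)=0\ne\mathcal B(z_0)$, then $\hat X$ has radius of convergence at most $|z_0|$. Since $V_t\ge|X_t|^2$,
$$\limsup_t V_t^{1/t}\ge|z_0|^{-2}.$$
In particular, $|z_0|<1$ implies divergence.

We use two operators as building blocks.

**The rotation block.** On $\mathbb C\cong\mathbb R^2$, let $g(\psi)=-\lambda\psi$, where $\lambda=Le^{i\varphi}$, $\cos\varphi=L/\ell$ and $\varphi\in[0,\pi/2)$. This map is $L$-Lipschitz, $D(\psi)=(L^2/\ell)|\psi|^2\ge\mu|\psi|^2$, and (2) holds with equality. We claim that, with delay $\tau$ and $\psi_0=1$, it diverges whenever
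$$
\alpha>\alpha_{rot}:=\frac2L\sin\frac{\arcsin(L/\ell)}{2\tau+1},\qquad\text{where }\ \alpha_{rot}\le\frac{\pi}{\ell(2\tau+1)}.\tag{8}
$$
This boundary is classical (Levitskaya, 2005), and we include a proof.

At $\alpha=\alpha_{rot}$, the equation $w^\tau(w-1)=-\alpha\lambda$ has the root $w=\exp\big(-2i\arcsin(L/\ell)/(2\tau+1)\big)$. At any root with $|w|\ge1$, we have $\operatorname{Re}\big(\tau+\frac w{w-1}\big)\ge\frac12$. Such a root is therefore simple, and
$$\frac{d\log w}{d\log\alpha}=\Big(\tau+\frac w{w-1}\Big)^{-1}$$
has positive real part. So the root continues to every $\alpha>\alpha_{rot}$ with $|w|>1$. Apply the pole test to $(1-z+\alpha\lambda z^{\tau+1})\hat\psi(z)=1$ at $z_0=1/w$.

**The sign block.** Assume $L\ge16\mu$. Let $\varsigma,\varsigma'$ be $\pm1$-valued functions of $o$ with mean zero under $\pi$. Define
$$
g((x,y),o)=\big(-\mu x+a\,\varsigma(o)\,y,\ -\nu y+b\,\varsigma'(o)\,x\big),
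$$
where
$$a=\frac L2,\qquad b=\frac{\sqrt{\ell\mu}}2,\qquad\nu=\max\Big\{\mu,\frac{L^2}{2\ell}\Big\}.$$
Each of $\mu,\nu,a,b$ is at most $L/2$, so $g$ is $L$-Lipschitz. Also $D=\mu x^2+\nu y^2$, and
$$\mathbb E_\pi\|g\|^2=(\mu^2+b^2)x^2+(\nu^2+a^2)y^2\le\ell\mu x^2+\tfrac12L^2y^2\le\ell D.$$
Finally, $ab=K\ell\mu/4$ and $K\ell=L\sqrt{\ell/\mu}\ge4L\ge8\nu$. Therefore
$$
\Gamma:=\frac{ab-\mu\nu}{\mu}\ge\frac{K\ell}8.\tag{9}
$$
We always start this block at $(x_0,y_0)=(1,0)$, and write $X_t=\mathbb E x_t$.

### A.1 Proof of Theorem 1 and Its Consequences

**Part (i).** Since $\tau\ge q$, the iterate $\theta_s$ is independent of $o_s\sim\pi$. Write $J_s=\mathbb E\|G_s\|^2$. For every $\eta\in(0,1)$,
$$\mathbb E\langle\theta_s,G_s\rangle=-D_s,\qquad J_s\le(1+\eta)\ell D_s+(1+\eta^{-1})\sigma^2.$$
We also have
$$Q_s\le(\tau+1)J_s+\sum_{j=s-\tau}^{s-1}J_j,\qquad p_s\le\frac{2D_s}\mu+2\alpha^2\tau\sum_{j=s-\tau}^{s-1}J_j.$$
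Substituting in (7),
$$
p_{s+1}\le(1-\eta)p_s-\Big(2\alpha-\frac{2\eta}\mu\Big)D_s+\alpha^2\Big((\tau+1)J_s+(1+2\eta\tau)\sum_{j=s-\tau}^{s-1}J_j\Big).
$$
Multiply by $(1-\eta)^{n-1-s}$ and sum over $0\le s<n$. The total coefficient of $J_s$ is at most $\alpha^2c_\eta(1-\eta)^{n-1-s}$, where
$$c_\eta=\tau+1+\tau(1+2\eta\tau)(1-\eta)^{-\tau}\longrightarrow2\tau+1\quad\text{as }\eta\to0.$$
If $\alpha\ell(2\tau+1)<2$, we can fix $\eta$ so that $\alpha^2c_\eta(1+\eta)\ell\le2\alpha-2\eta/\mu$. Every $D_s$ then has a nonpositive coefficient, and $p_n\le(1-\eta)^nr_0^2+C\sigma^2$. This argument used only Assumption 2 and inequality (2).

For the converse, use the rotation block with $\mu=L^2/\ell$. As $L\to0$, $\alpha_{rot}\to2/(\ell(2\tau+1))$.

**Part (ii).** Let $\{\zeta_t\}$ be i.i.d. uniform signs, and let $o_t=(\zeta_{t-\tau-1},\dots,\zeta_t)$. This chain is $(\tau+1)$-dependent, hence $q$-dependent. Use the sign block with $L=\ell$, $\varsigma(o_t)=\zeta_{t-\tau-1}$ and $\varsigma'(o_t)=\zeta_t$. For $s>\tau$,
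$$y_s=y_{s-1}-\alpha\nu y_{s-\tau-1}+\alpha b\,\zeta_{s-\tau-1}x_{s-\tau-1}.$$
The three iterates on the right are independent of $\zeta_{s-\tau-1}$. Thus $\mathbb E[\zeta_{s-\tau-1}y_s]=\alpha bX_{s-\tau-1}$, while $y_s=0$ for $s\le\tau$. The recursion for $x$ gives
$$\big(1-z+\alpha\mu z^{\tau+1}-\alpha^2ab\,z^{2\tau+2}\big)\hat X(z)=1.$$
The polynomial equals $1$ at $z=0$ and $\alpha(\mu-\alpha ab)$ at $z=1$. Since $ab=\ell^{3/2}\mu^{1/2}/4$, the latter is negative for small $\mu$. There is then a root in $(0,1)$, and the pole test gives divergence. ∎

**Proof of Corollary 1.** Let $\Phi_t$ be the product of the first $t$ i.i.d. matrices $I-\alpha_{iid}A(o_j)$. By hypothesis $\mathbb E\Phi_t^\top\Phi_t\to0$, and independence makes the decay geometric. So $\Sigma=\sum_{t\ge0}\mathbb E\Phi_t^\top\Phi_t$ is finite and positive definite, and
$$\mathbb E_\pi[(I-\alpha_{iid}A)^\top\Sigma(I-\alpha_{iid}A)]=\Sigma-I.$$
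With $\bar A=\mathbb E_\pi A$, this reads
$$\alpha_{iid}^2\,\mathbb E_\pi\|A\theta\|_\Sigma^2+\|\theta\|^2=2\alpha_{iid}\langle\theta,\bar A\theta\rangle_\Sigma.$$
Hence $\bar A$ is invertible. In the inner product defined by $\Sigma$, Assumption 2 holds, and (2) holds with $\ell=2/\alpha_{iid}$. Apply the proof of part (i). ∎

**Proof of Proposition 1.** With i.i.d. uniform signs $\zeta_t$, let
$$S_t=(\zeta_{t-1},\zeta_t),\quad h_t=\zeta_{t-1}\zeta_t,\quad\phi(S_t)=\tfrac12(1-\epsilon h_t,\,-\zeta_t),\quad\gamma=1-\epsilon^2,$$
where $0<\epsilon\le1/2$. All rewards are zero. The feature covariance is $\frac14\operatorname{diag}(1+\epsilon^2,1)$, and $o_t=(S_t,S_{t+1})$ is $2$-dependent. Since $\ell=2$, Theorem 1 gives stability for $\tau=2$ and $\alpha<1/5$.

Now remove the delay, and put $\eta=\alpha/4$. The recursion is $x_{t+1}=x_t+\eta(1-\epsilon h_t)\delta_t$ and $y_{t+1}=y_t-\eta\zeta_t\delta_t$, where
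$$\delta_t=(\epsilon h_t-\epsilon^2)x_t+\zeta_ty_t-\gamma\zeta_{t+1}(\epsilon\zeta_tx_t+y_t).$$
Let $X_t=\mathbb E x_t$, $U_t=-\mathbb E[h_tx_t]$, $Z_t=\mathbb E[\zeta_ty_t]$ and $W_t=\mathbb E[\zeta_{t-1}y_t]$. Since $\zeta_{t+1}$ is independent of $(x_t,y_t,S_t)$,
$$
\begin{aligned}
X_{t+1}&=(1-2\eta\epsilon^2)X_t+\eta\big(Z_t-\epsilon(1+\epsilon^2)U_t-\epsilon W_t\big),\\
U_{t+1}&=\eta\gamma\,(\epsilon X_t+\epsilon^2U_t+Z_t-\epsilon W_t),\\
Z_{t+1}&=\eta\gamma\,(\epsilon X_t+Z_t),\\
W_{t+1}&=(1-\eta)Z_t+\eta\epsilon\,(\epsilon X_t+U_t).
\end{aligned}
$$
With $Y=(U,Z,W)$, write this as
$$Y_{t+1}=E_\epsilon Y_t+\epsilon c_\epsilon X_t,\qquad X_{t+1}=(1-2\eta\epsilon^2)X_t+\eta f_\epsilon^\top Y_t.$$
Starting from $\theta_0=(1,0)$, we have $Y_0=0$. Hence $\chi\hat X=1$, with
$$\chi(z)=1-z+2\eta\epsilon^2z-\eta\epsilon z^2f_\epsilon^\top(I-zE_\epsilon)^{-1}c_\epsilon.$$
The matrix $E_0$ has eigenvalues $0,0,\eta$, and $f_0^\top(I-E_0)^{-1}c_0=\eta/(1-\eta)$. For small $\epsilon$, therefore, $\chi$ is analytic on a neighborhood of the closed unit disc, and
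$$\chi(0)=1,\qquad\chi(1)=-\frac{\epsilon\eta^2}{1-\eta}+O(\epsilon^2)<0.$$
The pole test gives divergence. ∎

### A.2 Proof of Theorem 2 and Related Lemmas

We use $\alpha L\tau_e\le1/300$ and $\tau_e\ge1+\tau_{max}+\Lambda$ throughout. Since $\ell\mu\le L^2$, the function $N$ is $\sqrt2L$-Lipschitz. From $L=K\sqrt{\ell\mu}$, Assumption 2 and (2),
$$
L\|\theta\|+\sigma\le\sqrt2KN(\theta),\qquad N(\theta)^2\le3\ell D(\theta)+3\sigma^2.\tag{10}
$$
By Assumption 3, each of the following functions satisfies (5):
$$h_1=\frac{\|g(\theta,o)\|^2}L,\qquad h_2=\langle\theta,g(\theta,o)\rangle,\qquad h_3=\frac{\|g(\theta,o)-g(0,o)\|^2}L.$$
By (6), or by stationarity when $R=0$,
$$
|\mathbb E\tilde h_1(\theta_0,o_s)|\le\frac{d(s)R^2}L,\qquad|\mathbb E\tilde h_2(\theta_0,o_s)|\le\frac{2d(s)R^2}L.\tag{11}
$$

#### A.2.1 Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** Let $n=\tau_{min}+1+\lfloor4\Lambda\rfloor\le4\tau_e$. Monotonicity of $d$ gives $(n-\tau_{min})d(n)\le\Lambda$, so $d(n)\le1/4$. Also $e^{8\alpha Ln}\le e^{32/300}\le4/3$. Splitting the sum into blocks of length $n$ and using submultiplicativity,
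$$\sum_{k\ge1}d(\tau_{min}+k)e^{8\alpha Lk}\le\sum_{i\ge0}4^{-i}(4/3)^{i+1}\Lambda=2\Lambda.$$
For $in\le k<(i+1)n$, we likewise have $d(k)e^{8\alpha Lk}\le4^{-i}(4/3)^{i+1}\le4/3$. ∎

**Proof of Lemma 2.** (i) For $j<t$, the triangle inequality gives
$$|M_{j+1}-M_j|^2\le2L^2\alpha^2u_j^2+\alpha^2L^2R^2e^{-2\alpha Lj}\le9\alpha^2L^2M_j^2.$$
As $\alpha L\le1/300$, it follows that $e^{-4\alpha L}M_j\le M_{j+1}\le e^{4\alpha L}M_j$.

(ii) Telescope in the first argument:
$$\tilde h(\theta_s,o_s)=\tilde h(\theta_0,o_s)+\sum_{j=\tau_{min}}^{s-1}\big[\tilde h(\theta_{j+1},o_s)-\tilde h(\theta_j,o_s)\big].$$
Condition the $j$th summand on $\mathcal F_{j-\tau_{min}}$, which fixes $\theta_j$ and $\theta_{j+1}$. Put $k=s-j$. By (6), (5) and (10), its expectation has absolute value at most
$$
\begin{aligned}
&2\sqrt2K\,d(\tau_{min}+k)\,\mathbb E\big[\|\theta_{j+1}-\theta_j\|\,(N(\theta_j)+N(\theta_{j+1}))\big]\\
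&\qquad\le2\sqrt2K\,d(\tau_{min}+k)\,\alpha u_j(M_j+M_{j+1})\\
&\qquad\le8\sqrt2\,\alpha K\,d(\tau_{min}+k)\,e^{8\alpha Lk}M_s^2.
\end{aligned}
$$
The two steps use Cauchy–Schwarz, and then $u_j\le2M_j$ with part (i). Sum over $k$ using Lemma 1, and note that $16\sqrt2\le24$. ∎

**Proof of Lemma 3.** Assume the claim for all $j<t$, which is vacuous when $t=0$. If $\tau_t>t$, then $u_t=0$. Otherwise let $s=t-\tau_t$. Apply Lemma 2(ii) to $h_1$, and use (11) and Lemma 1:
$$u_t^2\le\mathbb E N(\theta_s)^2+d(s)R^2+24\alpha LK\Lambda M_s^2\le\Big(\frac43+\frac{24}{300}\Big)M_s^2\le2M_s^2.$$
By Lemma 2(i), $M_s\le e^{4/300}M_t\le\sqrt2M_t$. Hence $u_t\le2M_t$. ∎

#### A.2.2 Proof of Theorem 2

Fix $t$ with $s=t-\tau_t\ge0$. Lemma 2(ii), applied to $h_2$, and (11) give
$$
\mathbb E\langle\theta_s,G_s\rangle\le-D_s+24\alpha K\Lambda M_s^2+\frac{2d(s)R^2}L.\tag{12}
$$
By Lemmas 3 and 2(i), $\|G_s\|_2\le\sqrt2M_s$ and
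$$\|\theta_t-\theta_s\|_2\le\alpha\sum_{j=s}^{t-1}u_j\le2\sqrt2\,\alpha\tau_{max}M_s.$$
So the last two terms of (4) have total expectation at most $\alpha^2(8\tau_{max}+2)M_s^2$. Moreover, $V_t\le\frac32V_s+3\|\theta_t-\theta_s\|_2^2$ and $24\alpha\mu\tau_{max}\le1$, which imply
$$\alpha\mu V_t\le\tfrac32\alpha D_s+\alpha^2\tau_{max}M_s^2.$$
Inserting these bounds in (4),
$$V_{t+1}\le(1-\alpha\mu)V_t-\tfrac12\alpha D_s+48\alpha^2\tau_eM_s^2+\frac{4\alpha d(s)R^2}L.$$
By (10), $M_s^2\le3\ell D_s+3\sigma^2+R^2e^{-2\alpha Ls}$. Since $144\alpha\ell\tau_e\le1/2$, the coefficient of $D_s$ is nonpositive. We obtain
$$
V_{t+1}\le(1-\alpha\mu)V_t+144\alpha^2\tau_e\sigma^2+\beta_t,\qquad\beta_t=48\alpha^2\tau_eR^2e^{-2\alpha Ls}+\frac{4\alpha d(s)R^2}L.
$$

There are at most $\tau_{max}$ idle steps, those with $\tau_t>t$. At these steps $V_{t+1}=V_t$, and we set $\beta_t=0$. Unrolling the recursion and using $\mu\le L$,
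$$
V_T\le e^{\alpha\mu\tau_{max}}e^{-\alpha\mu T}\Big(r_0^2+\sum_{t\ge0}e^{\alpha L(t+1)}\beta_t\Big)+\frac{144\alpha\tau_e\sigma^2}\mu.\tag{13}
$$

It remains to bound the sum, which runs over the non-idle steps. Since $t-\tau_t\ge t-\tau_{max}$,
$$\sum_te^{\alpha L(t+1)}e^{-2\alpha L(t-\tau_t)}\le\frac{e^{\alpha L(2\tau_{max}+1)}}{1-e^{-\alpha L}}\le\frac{1.1}{\alpha L}.$$
For $t\le2\tau_{max}$, use $d\le1$. For $t=2\tau_{max}+k$, use $d(t-\tau_t)\le d(\tau_{min}+k)$ and Lemma 1. This gives
$$\sum_te^{\alpha L(t+1)}d(t-\tau_t)\le e^{\alpha L(2\tau_{max}+1)}(2\tau_{max}+1+2\Lambda)\le2.1\,\tau_e.$$
As $R^2\le2L^2r_0^2+2\sigma^2$, the sum in (13) is at most
$$\frac{62\alpha\tau_eR^2}L\le\frac{r_0^2}2+\frac{124\alpha\tau_e\sigma^2}\mu.$$
Since $e^{\alpha\mu\tau_{max}}\le1.01$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Let $\rho=2^{-1/\tau_{mix}}$. Let $o_t\in\{\pm1\}$ be stationary and flip with probability $(1-\rho)/2$ at each step. Then $\mathbb E[o_{t+k}\mid\mathcal F_t]=\rho^ko_t$ and $d(k)=\rho^k$. Because $2^x-1\le x$ on $[0,1]$,
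$$\Lambda(\tau)=\frac{\rho^{\tau+1}}{1-\rho}\ge\tau_{mix}\,\rho^\tau.$$
The problem is the direct sum of the rotation block and the sign block with $\varsigma(o)=\varsigma'(o)=o$. A direct sum preserves the constants $\mu$, $L$ and $\ell$.

Fix a constant delay $\tau$, and let $Z_t=\mathbb E[o_ty_t]$. Condition on $\mathcal F_t$ and on $\mathcal F_{t-\tau}$, and use $o_t^2=1$. With terms of negative index set to zero, we get
$$
\begin{aligned}
X_{t+1}&=X_t-\alpha\mu X_{t-\tau}+\alpha aZ_{t-\tau},\\
Z_{t+1}&=\rho Z_t+\alpha\rho^{\tau+1}(bX_{t-\tau}-\nu Z_{t-\tau}).
\end{aligned}\tag{14}
$$
Define
$$\mathcal A(z)=1-z+\alpha\mu z^{\tau+1},\qquad\mathcal B(z)=1-\rho z+\alpha\nu(\rho z)^{\tau+1},$$
$$\chi(z)=\mathcal A(z)\mathcal B(z)-\alpha^2ab\,\rho^{\tau+1}z^{2\tau+2}.$$
Then (14) gives $\chi\hat X=\mathcal B$. At any positive root of $\chi$ we have $\mathcal A\mathcal B>0$, so the pole test applies. Furthermore,
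$$\chi(0)=1,\qquad\chi(1)=\alpha\mu(1-\rho)\big(1-\alpha\Gamma\Lambda(\tau)\big).$$
By (9), the sign block diverges if $\alpha\ell K\Lambda(\tau)>8$. By (8), the rotation block diverges if $\alpha\ell(1+\tau)>4$.

**Part (i).** If $\alpha\ell\tau_e>12$, then $\alpha\ell K\Lambda(\tau_{min})>8$ or $\alpha\ell(1+\tau_{max})>4$.

**Part (ii).** If the recursion diverges, the limit superior is at least $1$. We may therefore assume $\alpha\ell\tau_e\le12$ and $\alpha\ell(1+\tau)\le4$. Then $e\alpha\mu(\tau+1)\le4e/16<1$, and
$$\mathcal A(1+e\alpha\mu)\le-e\alpha\mu+\alpha\mu\,e^{e\alpha\mu(\tau+1)}<0.$$
So $\mathcal A$ has a root $z_1\in(0,1+e\alpha\mu)$. As $\chi(z_1)<0$, the polynomial $\chi$ has a root in $(0,z_1)$. The pole test gives
$$\limsup_TV_T^{1/T}\ge e^{-2e\alpha\mu}\ge e^{-66\mu/(\ell\tau_e)}.\qquad∎$$

### A.4 Proof of Theorem 4

Here $R=0$, and Lemmas 1–3 apply. The claim is immediate for $T\le\tau$, so let $n=T-\tau\ge1$.

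Write $G_s=F_s+\xi_s$ and $f_s=\|F_s\|_2$, with all three set to zero for $s<0$. Lemma 2(ii), applied to $h_3$, gives
$$
f_s^2\le\ell D_s+24\alpha LK\Lambda M_s^2.\tag{15}
$$
The definition of $v$ implies $\|\sum_jc_j\xi_j\|_2^2\le v\sum_jc_j^2$ for real coefficients $c_j$.

For $0\le j,s<n$, let
$$w_s=(1-\alpha\mu)^{n-1-s},\qquad W_{js}=w_{\max\{j,s\}}\mathbf 1\{|j-s|\le\tau\}.$$
Then $W_{js}\le2\min\{w_j,w_s\}$ and $\sum_sw_sQ_s=\sum_{j,s}W_{js}\mathbb E\langle G_j,G_s\rangle$. The three parts of this double sum satisfy
$$
\begin{aligned}
\sum_{j,s}W_{js}\mathbb E\langle F_j,F_s\rangle&\le2(2\tau+1)\sum_sw_sf_s^2,\\
\sum_{j,s}W_{js}\mathbb E\langle\xi_j,\xi_s\rangle&\le2v\sum_sw_s,\\
2\sum_s\mathbb E\Big\langle F_s,\sum_jW_{js}\xi_j\Big\rangle&\le4\sum_sw_sf_s\sqrt{(2\tau+1)v}.
\end{aligned}
$$
With $\Omega=\sum_sw_s\big((2\tau+1)f_s^2+v\big)$, we conclude that $\sum_sw_sQ_s\le4\Omega$.

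Next, $p_s\le\frac32V_s+3\alpha^2\|\sum_{j=s-\tau}^{s-1}G_j\|_2^2$, so
$$\alpha\mu p_s\le\tfrac32\alpha D_s+6\alpha^3\mu\tau\Big(\sum_{j=s-\tau}^{s-1}f_j^2+v\Big).$$
The $w$-weighted sum of the last term is at most $6\alpha\mu\tau\cdot\alpha^2\Omega\le\alpha^2\Omega$. Summing (7) with weights $w_s$ and using (12),
$$
p_n\le(1-\alpha\mu)^nr_0^2+\sum_sw_s\Big[-\tfrac12\alpha D_s+48\alpha^2K\Lambda M_s^2+5\alpha^2\big((2\tau+1)f_s^2+v\big)\Big].
$$
Now use (15), the inequality $120(2\tau+1)\alpha L\le1$, and $M_s^2\le3\ell D_s+3\sigma^2$. The bracket is at most
$$\big(-\tfrac12+147\alpha\ell\tau_e\big)\alpha D_s+\alpha^2\big(147K\Lambda\sigma^2+5v\big).$$
Its first term is nonpositive. Since $\sum_sw_s\le1/(\alpha\mu)$ and $(1-\alpha\mu)^n\le2e^{-\alpha\mu T}$, the first claim follows.

For the stated choice of $\tau$, we have $\tau\ge\tau_{mix}$. By (3), $K\Lambda\le\frac32\tau_{mix}$ and $K\Lambda\sigma^2\le\frac32v$. Hence $\tau_e\le4\tau$, and the noise term is at most $230\alpha v/\mu$. Take
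$$\alpha=\min\Big\{\frac1{1200\,\ell\tau},\ \frac{\mu\varepsilon}{460\,v}\Big\},\qquad T\ge\frac1{\alpha\mu}\log\frac{4r_0^2}\varepsilon.\qquad∎$$

### A.5 Proof of Proposition 2

Let $\alpha^\circ=1/(\Gamma\Lambda(0))=(1-\rho)/(\rho\Gamma)$. By (9), $\alpha^\circ\le8/(L\sqrt\kappa\,\tau_{mix})$. We use the inequality $1-x\ge e^{-1.1x}$ on $[0,1/8]$.

**Part (i).** Equations (14) hold with $\tau=0$ and $\alpha=\alpha_t$. All their coefficients are nonnegative, so $X_t,Z_t\ge0$. With $c=\mu/(\rho b)$,
$$
\begin{aligned}
X_{t+1}+cZ_{t+1}&=X_t+\rho(1+\alpha_t\Gamma)\,cZ_t,\\
X_{t+1}-cZ_{t+1}&=(1-2\alpha_t\mu)(X_t-cZ_t)+\Big(1-\rho+\alpha_t\Big(\frac{\rho ab}\mu+\rho\nu-2\mu\Big)\Big)cZ_t.
\end{aligned}
$$
Since $\rho ab/\mu\ge L/2\ge2\mu$, the second identity shows that $X_t\ge cZ_t$ for all $t$.

While $\alpha_t\ge\alpha^\circ$, the first identity shows that $X_t+cZ_t$ does not decrease, so $X_{t+1}\ge1/2$. Once $\alpha_t<\alpha^\circ$, it stays below $\alpha^\circ$, and $X_{t+1}\ge(1-\alpha^\circ\mu)X_t$. Thus $X_T\ge\frac12(1-\alpha^\circ\mu)^T$. The claim follows from $V_T\ge X_T^2$ and $\alpha^\circ\mu\le8/(\kappa^{3/2}\tau_{mix})\le1/8$.

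**Part (ii).** Suppose the recursion does not diverge. The rotation block has $\lambda=L$, which forces $\alpha\le2/(BL)$.

In the sign block, let $X_k=\mathbb E x_k$, $Z_k=\mathbb E[o_{kB}y_k]$ and $H=\sum_{i=0}^{B-1}\rho^i$. As in (14),
$$X_{k+1}=(1-\alpha B\mu)X_k+\alpha aHZ_k,\qquad Z_{k+1}=\rho^B(1-\alpha B\nu)Z_k+\alpha b\rho HX_k.$$
The pole test applies as in Appendix A.3, now with
$$\chi(1)=\alpha B\mu\big((1-\rho)H+\alpha B\nu\rho^B\big)-\alpha^2ab\rho H^2\le\alpha\mu(1-\rho)H\Big(B-\frac{\alpha H}{\alpha^\circ}\Big).$$
Here we used $B^2\rho^B\le\rho H^2$, which follows from the AM–GM inequality. Non-divergence therefore forces $\alpha\le\alpha^\circ B/H$. Note that $H\ge\frac12\min\{B,\tau_{mix}\}$. There are two cases.

- If $B\le\tau_{mix}$, then $\alpha L\le16/(\sqrt\kappa\,\tau_{mix})$.
- If $B>\tau_{mix}$, multiplying the two bounds on $\alpha$ gives $(\alpha L)^2\le32/(\sqrt\kappa\,\tau_{mix}^2)$.

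As $\kappa\ge16$, both cases give $\alpha L\le8/(\kappa^{1/4}\tau_{mix})$.

Finally, $\alpha B\le2/L$ makes all coefficients of the moment recursion nonnegative and gives $\alpha B\mu\le1/8$. Hence
$$\mathbb E\|\vartheta_k\|^2\ge X_k^2\ge(1-\alpha B\mu)^{2k}\ge e^{-2.2\,\alpha\mu kB}\ge\exp\!\Big(-\frac{18\,kB}{\kappa^{5/4}\tau_{mix}}\Big).\qquad∎$$
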